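# Bracketing: A Short Proof of the GYM Bounds for Multiround Joins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Afrati, Joglekar, Ré, Salihoglu and Ullman showed how the rounds and the communication of a distributed join depend on a generalized hypertree decomposition (GHD) of the query. This paper gives a short, self-contained proof of their main results. Let $Q$ be a full join of $n$ relations, with input size IN and output size OUT, that has a GHD of constant width $w$, intersection width $iw$ and depth $d$. In their MapReduce model, with memory $M$ per machine, where $M\le \mathrm{IN}$ and $M=\Omega(\mathrm{IN}^{1/\epsilon})$ for a constant $\epsilon>1$, we prove that:

1. $O(\min\{n,\,d+\log n\})$ rounds and $O\big(n\frac{(\mathrm{IN}^{w}+\mathrm{OUT})^2}{M}\big)$ communication suffice to evaluate $Q$.
2. $O(\log n)$ rounds and $O\big(n\frac{(\mathrm{IN}^{\max(w,3iw)}+\mathrm{OUT})^2}{M}\big)$ communication also suffice.

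Both algorithms are deterministic. Both come from one lemma, which brackets the leaves of an ordered tree by repeatedly cutting around the median leaf. We obtain the first result by applying the lemma to the given GHD. We obtain the second by flattening the heavy paths of the GHD first, which produces a binary GHD with $2n-1$ nodes, depth at most $6\log_2 n+4$ and width at most $\max(w,3iw)$.

## 1 Introduction

A distributed join algorithm pays for the tuples it sends and for the rounds it runs. Afrati et al. [1] bounded both costs for all full queries of bounded width, under arbitrary skew. Their argument has two parts. The first, GYM, runs Yannakakis's algorithm [18] in parallel over a GHD. The second, Log-GTA, edits a GHD through a sequence of local operations until its depth is logarithmic. Each part has its own contraction process and its own analysis.

This paper replaces both processes with the choice of a *plan*, that is, a way to put brackets into $R_1\bowtie\cdots\bowtie R_n$ after reordering the relations. Every plan determines a valid binary tree decomposition with $2n-1$ nodes, on which Yannakakis's algorithm can simply run level by level (Section 4). It remains only to find a shallow plan whose bags are covered by few relations. One lemma does this for both results (Sections 5 and 6). We now state the results, using the definitions of Section 3.

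### 1.1 Evaluation in $O(d+\log n)$ Rounds

▶ **Main Result 1.** Let $Q$ be a full join of $n$ relations with a GHD of constant width $w$ and depth $d$. Under the memory assumptions of Section 3.3, $Q$ can be evaluated deterministically in $O(\min\{n,d+\log n\})$ rounds with $O(n(\mathrm{IN}^w+\mathrm{OUT})^2/M)$ communication.

The idea is to hang the relations on the GHD as leaves and cut the list of the root's children on both sides of the child that holds the median relation. Each outer piece has at most half of the relations, and the middle piece is one level lower in the tree. The recursion therefore ends after $O(d+\log n)$ steps.

### 1.2 Log-depth GHDs

▶ **Main Result 2.** From a GHD of width $w$ and intersection width $iw$ of a query with $n$ relations, one can construct a GHD of width at most $\max(w,3iw)$ and depth at most $6\log_2 n+4$. Hence, under the assumptions of Main Result 1, the query can be evaluated deterministically in $O(\log n)$ rounds with $O(n(\mathrm{IN}^{\max(w,3iw)}+\mathrm{OUT})^2/M)$ communication.

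Here we first turn each heavy path into a list of siblings, which makes the tree shallow, and then use the same recursion. The factor 3 appears because two adjacent intervals of a path have three endpoints.

▶ **Example 1.** Consider the chain of triangles from [1], in which triangle $i$ consists of the three binary relations on $A_{2i-2},A_{2i-1},A_{2i}$. It has a GHD of width 2 and intersection width 1 that is a path, with one node per triangle. Bracket the sequence of triangles in a balanced way. The bracket that combines triangles $a,\dots,b-1$ with triangles $b,\dots,c-1$ needs only the attributes $A_{2a-2}$, $A_{2b-2}$ and $A_{2c-2}$. This gives logarithmic depth and width at most 3.

**What becomes simpler.** Table 1 compares the two proofs. The main saving is that we never edit a decomposition, so there are no invariants to maintain. The proofs below use no outside results.

| Step in [1] | In this paper |
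|---|---|
| Making the GHD small and complete (Lemma 7 of [1]) | Not needed: a plan has $2n-1$ nodes and its leaves are the relations |
| Randomized duplicate elimination, semijoin and intersection (Lemmas 9–11 of [1]) | One deterministic projection routine |
| Pairing sibling leaves, analyzed by a potential function (Lemma 13 of [1]) | The bracketing lemma |
| Log-GTA: two operations, five invariants, a count of removable nodes and a height analysis (Lemmas 16, 17, 19, 20, 24, 26 of [1]) | The same lemma, after flattening heavy paths |

**Table 1** The steps of the original proof and their replacements.

**Scope.** We prove Theorems 15, 21 and 23 of [1] and the $O(n)$-round bound in its abstract. We do not treat its supplementary results on C-GTA, on skew-free inputs, or on hypertree decompositions with the descendant condition.

## 2 Related Work

**Parallel joins.** The two semijoin sweeps followed by joins are due to Yannakakis [18]. Our size bound for them is the usual argument from pairwise to global consistency [3]. Materializing the bags of a decomposition follows Gottlob, Leone and Scarcello [10], and aggregating along trees of fan-in $M$ is standard in MapReduce [9]. The bounds we prove and the notion of intersection width are due to Afrati et al. [1]. Hu and Yi [11] survey later multiround algorithms.

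**Log-depth decompositions.** Bodlaender [4] showed that a graph of treewidth $k$ has a tree decomposition of logarithmic depth and width $3k+2$. His construction and Log-GTA are both forms of parallel tree contraction [14]. Chatterjee, Ibsen-Jensen and Pavlogiannis [5] obtain width $4k+3$ in linear time. The only earlier proof of the bound $\max(w,3iw)$ that we know is the one in [1].

The argument closest to ours is that of Eisenstat, Klein and Mathieu [7, Lemma 4.1]. They balance a branch decomposition along heavy paths, at most doubling its width, and observe that each new cluster is an old cluster or a difference of two nested ones. We use that observation in Section 6. Their input is already binary. Making a GHD binary first would create cuts whose boundaries are only known to lie inside a bag, which loses the dependence on $iw$. We instead bracket heavy paths and nodes of high degree in one recursion, which also gives Main Result 1.

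**Plans and weighted bracketing.** Plans are the rooted branch decompositions of Robertson and Seymour [15], who also showed how to convert them into tree decompositions. The same objects appear as Darwiche's dtrees [6] and, with higher degrees allowed, in Korhonen's work on dynamic treewidth [12].

Splitting at a weighted median is a classical way to build search trees [13]. Combining heavy paths with weight-balanced trees goes back to Sleator and Tarjan [16], and Ganardi, Jeż and Lohrey [8] use a variant to balance grammars. Binary trees over both paths and siblings occur in top trees [2, 17], whose static construction by weighted medians is folklore. We claim none of these devices as new. Our contribution is the short derivation of the results of [1] from them.

## 3 Preliminaries

Logarithms are to base 2 unless a base is shown.

### 3.1 Generalized Hypertree Decompositions

A full join query $Q=\ \bowtie_{e\in E}R_e$ has a hypergraph whose vertices are the attributes and whose $n$ hyperedges $e\in E$ are the attribute sets of the relations. Each occurrence of a relation counts as a separate hyperedge, so self-joins are allowed.

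A **tree decomposition** $(T,\chi)$ is a rooted tree $T$ with a set of attributes $\chi(t)$, called a **bag**, at each node, such that:

1. every hyperedge is contained in some bag; and
2. for every attribute, the nodes whose bags contain it form a connected set.

Its **depth** is the depth of $T$. The **separator** of a node $t$ with parent $t'$ is $\sigma(t)=\chi(t)\cap\chi(t')$. The separator of the root is empty.

A set of hyperedges **covers** a set of attributes if its union contains that set. A **GHD** $(T,\chi,\lambda)$ is a tree decomposition together with a cover $\lambda(t)\subseteq E$ of each bag. Its **width** is $\max_t|\lambda(t)|$. Its **intersection width** is the least $iw$ such that every separator has a cover of size at most $iw$.

### 3.2 MapReduce and Cost Model

We use the model of [1]. In a round, mappers read stored tuples and send them to reducers, which are named by keys. Each reducer receives at most $M$ tuples, computes locally, and writes any number of tuples to storage. The communication cost counts the tuples that reducers receive and write. Work that depends only on the query, such as building a decomposition, is not charged.

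As in [1, Section 3.4], a stored table can be cut into numbered blocks of a chosen size, and a tuple can be routed according to the reducer that wrote it.

### 3.3 Assumptions

Our bounds on rounds and communication assume that:

1. $n\ge2$ and $2\le M\le\mathrm{IN}$;
2. $M=\Omega(\mathrm{IN}^{1/\epsilon})$ for a constant $\epsilon>1$; and
3. the width of the given GHD is a constant.

Apart from trivial cases, these follow from the assumptions of [1]. Since $iw\le w$, the intersection width is then constant too. Our statements about decompositions need none of these assumptions.

### 3.4 Basic Relational Operations

We need only joins and projections. A semijoin is one of each, since $R\ltimes S=R\bowtie\pi_C(S)$, where $C$ is the set of common attributes. In the next two lemmas, $R$ and $S$ have at most $K$ tuples each, and $K\ge M$.

▶ **Lemma 2.** *$R\bowtie S$ can be computed in one round with $O(K^2/M+|R\bowtie S|)$ communication.*

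**Proof.** Use the block nested-loop join, as in [1]. Cut both tables into blocks of at most $\lfloor M/2\rfloor$ tuples, with $O(K/M)$ blocks per table. Give each pair of an $R$-block and an $S$-block to its own reducer. There are $O(K^2/M^2)$ reducers, each receives at most $M$ tuples, and each result is written once. ◀

▶ **Lemma 3.** *A projection $\pi_C(R)$, without duplicates, can be computed in $\lceil\log_M K\rceil$ rounds with at most $2K$ communication per round.*

**Proof.** Label the tuples by their positions $0,1,\dots$ and restrict them to $C$. In each round, send a tuple $x$ with label $j$ to reducer $(x,\lfloor j/M\rfloor)$, which writes one copy of $x$ with label $\lfloor j/M\rfloor$. Copies of the same tuple always have distinct labels, so no reducer receives more than $M$ tuples. After $\lceil\log_M K\rceil$ rounds every label is 0, so one copy of each tuple remains. ◀

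## 4 Distributed Yannakakis on Plans

We first show that every plan is a tree decomposition, and then evaluate the query over it.

### 4.1 Plans

A **plan** is a rooted tree whose leaves are the $n$ hyperedges and whose internal nodes have exactly two children. It has $2n-1$ nodes and depth at most $n-1$. We identify each node with the set of hyperedges in its subtree.

The **boundary** $\partial X$ of a set $X\subseteq E$ consists of the attributes that occur both in a hyperedge of $X$ and in a hyperedge outside $X$. An attribute is outside $\partial X$ exactly when the hyperedges containing it are all in $X$ or all outside $X$. This property survives unions and differences, so

$$\partial(X\cup Y)\subseteq\partial X\cup\partial Y\qquad\text{and}\qquad\partial(X\setminus Y)\subseteq\partial X\cup\partial Y.\tag{1}$$

Give each leaf $e$ of a plan the bag $e$. Give each internal node with children $Y$ and $Z$ the bag $\partial Y\cup\partial Z$.

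▶ **Lemma 4.** *With these bags, every plan is a tree decomposition.*

**Proof.** Every hyperedge is a bag. Fix an attribute $A$, and let $P_A$ be the smallest connected subgraph of the plan that includes all leaves containing $A$. The edge from $Y$ to its parent lies in $P_A$ exactly when there are such leaves on both of its sides, that is, when $A\in\partial Y$. By minimality, a leaf lies in $P_A$ exactly when it contains $A$, and an internal node lies in $P_A$ exactly when an edge to one of its children does. Thus the nodes whose bags contain $A$ are the nodes of $P_A$. ◀

A plan has **width at most $k$** if each of its bags has a cover of size at most $k$. By Lemma 4, such a plan and its covers form a GHD of width at most $k$.

### 4.2 Evaluating a Plan

▶ **Theorem 5.** *Given a plan of depth $h$ and width at most a constant $k\ge 1$, and under assumptions 1 and 2 of Section 3.3, $Q$ can be evaluated deterministically in $O(h)$ rounds with $O(n(\mathrm{IN}^k+\mathrm{OUT})^2/M)$ communication.*

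**Proof.** Choose a nonempty cover $\lambda(X)$ of size at most $k$ for the bag of each node $X$, taking $\{e\}$ at the leaf $e$. Run the following phases, where $Y$ and $Z$ denote the children of $X$. Phase 1 treats all nodes in parallel, and the other phases treat one level at a time.

1. *Materialize.* Let $B_X$ be the join of the relations in $\lambda(X)$, projected onto the bag of $X$.
2. *Semijoin upward.* Set $B_X:=(B_X\ltimes B_Y)\ltimes B_Z$.
3. *Semijoin downward.* Set $B_Y:=B_Y\ltimes B_X$ and $B_Z:=B_Z\ltimes B_X$.
4. *Join upward.* Set $J_X:=B_X$ at the leaves and $J_X:=(B_X\bowtie J_Y)\bowtie J_Z$ elsewhere. Output the table $J_E$ of the root.

*Correctness.* After phase 1, the leaf tables are the input relations, and every answer to $Q$ restricts to a tuple of every $B_X$. So the join of all the $B_X$ is the set of answers. Semijoins do not change this join, and phase 4 computes it.

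*Sizes.* Every table in phases 1–3 has at most $\mathrm{IN}^k$ tuples. Call two tuples at adjacent nodes *partners* if they agree on their common attributes. After phase 2, every tuple has a partner at each child. Phase 3 keeps exactly those tuples of a child that have a partner in the parent's final table. Afterwards, therefore, every tuple has a partner at each neighboring node.

Every table in phase 4 is the join of the $B_X$ over a connected set $U$ of nodes. If a node $W\notin U$ is adjacent to $X\in U$, then by Lemma 4 all attributes that $W$ shares with $U$ lie in the bag of $X$. A tuple of the join over $U$ thus extends to $U\cup\{W\}$ by choosing a partner. Repeating this step extends it to an answer. Hence every table in phase 4 has at most OUT tuples.

*Cost.* The algorithm performs $O(n)$ binary joins and projections in $O(h)$ parallel steps. Put $K=\mathrm{IN}^k+\mathrm{OUT}\ge M$. Projections are applied only to tables with at most $\mathrm{IN}^k$ tuples, and $\log_M \mathrm{IN}^k=O(1)$. By Lemmas 2 and 3, each operation takes $O(1)$ rounds and $O(K^2/M+K)=O(K^2/M)$ communication. ◀

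## 5 Bracketing

We now prove the lemma behind both main results and derive the first of them.

### 5.1 The Bracketing Lemma

Let $F$ be a rooted tree with ordered children, in which the $n$ hyperedges appear as distinct leaves below the root. Other leaves are allowed. A **run** of a node $v$ is the set of hyperedges in the subtrees of some consecutive children of $v$. Two runs of $v$ are **adjacent** if they come from children $a,\dots,b-1$ and $b,\dots,c-1$, for some $a<b<c$.

▶ **Lemma 6** (Bracketing). *If every hyperedge has depth at most $L$ in $F$, then there is a plan of depth at most $2(L+\log n)$ in which the two children of each internal node are adjacent runs of some node of $F$.*

**Proof.** Let $X$ be a nonempty run of $v$ whose members lie at most $\ell$ levels below $v$. By induction on $\ell+|X|$, we build a tree of the required kind with leaf set $X$ and depth at most $2(\ell+\log|X|)$. The lemma is the case where $v$ is the root and $X=E$.

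If $|X|=1$, take a single leaf. Otherwise list $X$ from left to right, and let $u$ be the child of $v$ whose subtree holds member number $\lceil|X|/2\rceil$. Split $X$ into the parts $X_1,X_2,X_3$ that lie before, inside and after this subtree.

- Each of $X_1$ and $X_3$ is empty or is a run of $v$ of size at most $|X|/2$.
- $X_2$ is a singleton or is a run of $u$ whose members lie at most $\ell-1$ levels below $u$.

So each nonempty part has a tree of depth at most $2(\ell+\log|X|)-2$. Combine these trees as $((X_1,X_2),X_3)$, omitting empty parts. This adds at most two levels, and the children of each new node are adjacent runs of $v$. ◀

### 5.2 Bracketing a Decomposition

Let $(T,\chi)$ be a tree decomposition. For each hyperedge, choose a node whose bag contains it, and call this node its **home**. Let $E_t$ be the set of hyperedges whose homes lie in the subtree of $t$. Form the tree $T^+$ by attaching each hyperedge to its home as a new leaf and ordering children arbitrarily.

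▶ **Lemma 7.** *For every node $t$ of $T$:*

*(a) $\partial E_t\subseteq\sigma(t)$.*

*(b) If $X$ is a union of singletons $\{e\}$ with home $t$ and sets $E_u$ with $u$ a child of $t$, then $\partial X\subseteq\chi(t)$.*

**Proof.** An attribute of $\partial E_t$ occurs in a bag inside the subtree of $t$ and in a bag outside it. By connectedness it lies in $\sigma(t)$, which proves (a). For (b), we have $\partial\{e\}\subseteq e\subseteq\chi(t)$ and $\partial E_u\subseteq\sigma(u)\subseteq\chi(t)$. Now apply (1). ◀

▶ **Theorem 8** (First Main Result). *Under the assumptions of Section 3.3, given a GHD of $Q$ of width $w$ and depth $d$, $Q$ can be evaluated deterministically in $O(\min\{n,d+\log n\})$ rounds with $O(n(\mathrm{IN}^w+\mathrm{OUT})^2/M)$ communication.*

**Proof.** Apply Lemma 6 to $T^+$ with $L=d+1$. The resulting plan has depth at most $2(d+1+\log n)$ and, like every plan, at most $n-1$. By Lemma 7(b), every run of a node $t$ has its boundary in $\chi(t)$. So every bag of the plan lies in a bag of $T$, and the plan has width at most $w$. Apply Theorem 5. ◀

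## 6 Log-depth Plans

To remove the dependence on $d$, we make $T^+$ shallow before bracketing it.

### 6.1 Flattening Heavy Paths

At each non-leaf node $t$ of $T$, choose one child $u$ with the largest $|E_u|$ and call the edge $tu$ **heavy**. The other edges of $T$ are **light**. A light edge from $t$ to a child $u$ satisfies $|E_u|\le|E_t|/2$. Since $E_t\neq\emptyset$ whenever $t$ is a home, the path from the root to any home has at most $\log n$ light edges.

The heavy edges partition the nodes of $T$ into maximal downward paths, some of which may be single nodes. For each such path $t_1,\dots,t_m$, change $T^+$ as follows: delete the edges of the path, put a new **path node** in the former position of $t_1$, and give it the children $t_1,\dots,t_m$ in this order. Each $t_i$ keeps its other children. Call the resulting tree $F$.

In $F$, the set of hyperedges below this path node is $E_{t_1}$. The set below $t_i$ is $E_{t_i}\setminus E_{t_{i+1}}$, where we put $E_{t_{m+1}}=\sigma(t_{m+1})=\emptyset$. A hyperedge with $r$ light edges above its home has depth $2r+2$ in $F$, which is at most $2\log n+2$.

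### 6.2 Bracketing the Flattened Tree

▶ **Lemma 9.** *For every tree decomposition $(T,\chi)$ of a hypergraph with $n$ hyperedges, there is a plan of depth at most $6\log n+4$ in which every bag lies in one bag of $T$ or in the union of at most three separators of $T$.*

**Proof.** Apply Lemma 6 to $F$. The plan has depth at most $2(2\log n+2+\log n)=6\log n+4$. The bag of a leaf lies in the bag of its home. The children $Y,Z$ of an internal node are adjacent runs of some node $v$ of $F$.

If $v$ is a node of $T$, then $Y$ and $Z$ are unions of the kind in Lemma 7(b), so $\partial Y\cup\partial Z\subseteq\chi(v)$.

If $v$ is the path node of $t_1,\dots,t_m$, then $Y=E_{t_a}\setminus E_{t_b}$ and $Z=E_{t_b}\setminus E_{t_c}$ for some $a<b<c\le m+1$. By (1) and Lemma 7(a),

$$\partial Y\cup\partial Z\subseteq\sigma(t_a)\cup\sigma(t_b)\cup\sigma(t_c).\qquad◀$$

Theorem 21 of [1] bounds the new depth in terms of the size and depth of $T$, rather than in terms of $n$. The next statement includes both forms.

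▶ **Theorem 10** (Second Main Result). *Let $(T,\chi,\lambda)$ be a GHD of width $w$, intersection width $iw$ and depth $d$ of a hypergraph with $n$ hyperedges. One can construct:*

*(a) a plan, and hence a binary GHD with $2n-1$ nodes, of width at most $\max(w,3iw)$ and depth at most $6\log n+4$;*

*(b) a GHD of width at most $\max(w,3iw)$ and depth at most $\min\{d,\ 6\log|V(T)|+4\}$.*

**Proof.** A bag of $T$ has a cover of size at most $w$, and a union of three separators has a cover of size at most $3iw$. So (a) follows from Lemmas 9 and 4.

For (b), apply Lemma 9 to the hypergraph whose hyperedges are the $|V(T)|$ bags of $T$, of which $(T,\chi)$ is also a tree decomposition. The resulting plan has every old bag as a leaf, so it is a tree decomposition of the original hypergraph as well. Cover its bags by original hyperedges as in (a). Return this GHD or the given one, whichever is shallower. ◀

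Theorems 10(a) and 5 together give the logarithmic-round bound, which completes the proof of Main Result 2.

▶ **Theorem 11.** *Under the assumptions of Section 3.3, given a GHD of $Q$ of width $w$ and intersection width $iw$, $Q$ can be evaluated deterministically in $O(\log n)$ rounds with $O(n(\mathrm{IN}^{\max(w,3iw)}+\mathrm{OUT})^2/M)$ communication.*

## 7 Conclusions and Future Work

Both main results of [1] follow from bracketing the relations around medians and running Yannakakis's algorithm on the resulting plan. They differ only in the ordered tree that is bracketed. Lemma 9 speaks only of containment between sets of attributes, so it also applies to other monotone, subadditive measures of a bag. For example, counting attributes recovers Bodlaender's bound $3k+2$. We leave open whether an equally short argument can preserve the descendant condition of hypertree decompositions.
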